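# A Short Proof of the Monte Carlo Bound for Top-k Personalized PageRank Baskets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the number of random walks needed to find the top-$k$ Personalized PageRank basket when a few mistakes are tolerated. Avrachenkov, Litvak, Nemirovsky, Smirnova and Sokol gave a sufficient number that does not depend on the size of the graph. We derive their bound from a single application of Markov's inequality. The argument rests on two observations. Firstly, it is enough to bound the error probability of each node in proportion to its PageRank. Secondly, the test function $xz^x$ gives a bound of exactly this form. The proof also removes a hypothesis from the theorem and slightly lowers the number of walks. We then apply it to the algorithm with a fixed number of runs.

**Key-words:** Personalized PageRank, Monte Carlo Methods, Markov's Inequality

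## 1 Introduction

Personalized PageRank measures the importance of a node by the fraction of time spent there by a random walk that keeps restarting from a seed. In [9] it was used for ranking in Web search, and in [1] for local graph partitioning. Often only the $k$ most important nodes are wanted, and these can be found by simulating the walk. Monte Carlo methods of this kind were studied in [7] and [3].

In [4] Avrachenkov, Litvak, Nemirovsky, Smirnova and Sokol allowed the answer to contain a few wrong nodes. Their main result, [4, Theorem 5.1], gives a sufficient number of walks that is independent of the number $n$ of nodes. This independence is the difficulty, because applying the same tail bound to every node outside the top-$k$ costs a factor $n-k$. The present proof comes from two observations.

**Observation 1:** The PageRank values sum to one. Hence no factor $n$ appears if the bound for each node is proportional to its PageRank, or equivalently to its mean number of hits.

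**Observation 2:** For a Poisson count $Y$, Markov's inequality applied to $Yz^Y$, in place of the usual $z^Y$, has the mean of $Y$ as a factor. The other factor increases with the mean, so one value of $z$ serves all nodes.

Observation 1 is due to [4], whose proof is the only earlier one that we know. It reaches proportionality in four steps:

1. Each Poisson tail is expanded as a series.
2. The series is dominated by a geometric one.
3. One power of the PageRank is split off, and $x^{y-1}e^{-x}$ is maximized over the nodes, where $y$ is the threshold on the number of hits.
4. The factorial $y!$ is estimated from below.

The second step loses a factor, and the third needs an additional hypothesis. Observation 2 replaces all four steps. The reduction to a sum of tail probabilities and the closing estimate of a logarithm are the same as in [4].

Related problems have been handled in other ways. In [10] the top-$k$ analysis uses a union bound over all $n$ nodes. In [5, Appendix C.3] the size of the domain is removed from a heavy hitters bound by first packing the light elements into groups. In [11] Observation 1 is applied to moments, which gives $\ell_p$ error bounds for the end point estimator.

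Our tools are classical. Markov's inequality for $z^Y$ is Chernoff's method [6]. Weighting by $Y$ is size biasing, which was used for concentration inequalities in [8] and [2]. The closest results are Lemma 2.1 of [2], which extracts the mean from a tail probability, and the exponential bound in Theorem 1.3 of [2]. Our test function does both at once. We claim only the resulting simplification of the proof in [4], and we use none of the cited results.

## 2 Monte Carlo method

Let $P$ be the transition matrix of a graph with $n$ nodes, let $s$ be the seed and let $c\in(0,1)$. The Personalized PageRank is the probability vector
$$
\pi=(1-c)\sum_{t\ge0}c^t\,\mathbf 1_s^TP^t .
$$
It is the distribution of the end point of a walk that starts at $s$ and stops with probability $1-c$ before each step. We number the nodes so that $\pi_1\ge\dots\ge\pi_n$ and fix $1\le k<n$.

**Algorithm 2.1 (MC End Point).** Run $m$ independent walks from $s$, and rank the nodes by the numbers $L_1,\dots,L_n$ of walks that end at them.

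**Definition 2.1.** The *top-$k$ basket* is the set $\{1,\dots,k\}$.

In the *Poissonised* algorithm the number of walks is Poisson with mean $m$, and the counts are denoted by $Y_1,\dots,Y_n$. With $l=l_1+\dots+l_n$, we have
$$
P(Y_1=l_1,\dots,Y_n=l_n)=e^{-m}\frac{m^l}{l!}\cdot l!\prod_{j=1}^n\frac{\pi_j^{l_j}}{l_j!}=\prod_{j=1}^n e^{-m\pi_j}\frac{(m\pi_j)^{l_j}}{l_j!}.
$$
Thus the $Y_j$ are independent Poisson variables with means $m\pi_j$.

## 3 Number of runs for the relaxed solution

Following [4], we measure the quality of the outcome by
$$
M_1=k-\frac1k\sum_{i=1}^kK_i',\qquad K_i'=\sum_{j>k}1\{Y_j\ge Y_i\}.
$$
Here a tie counts as a mistake. Any other convention can only increase $M_1$.

For a threshold $y>0$, let $N$ be the number of nodes outside the basket that receive at least $y$ hits, and put
$$
\mu(y)=E(N)=\sum_{j>k}P(Y_j\ge y).
$$
In [4], where $y$ is an integer, this sum is written out as
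$$
\mu(y)=\sum_{j=k+1}^n\frac{(m\pi_j)^y}{y!}\,e^{-m\pi_j}\left[1+\sum_{l\ge1}\frac{(m\pi_j)^l}{(y+1)\cdots(y+l)}\right].
$$
We shall not need the expansion. The theorem of [4] concerns the mean of $M_1$ given that each top-$k$ node has at least $y$ hits. We make this conditioning explicit.

**Theorem 3.1.** *Consider the Poissonised MC End Point algorithm. Let $y=ma>0$ and $\pi_{k+1}=(1-\varepsilon)a$ with $0<\varepsilon<1$, and let $\alpha>0$.*

*(i) If $\mu(y)<\alpha k$, then $E(M_1\mid Y_1,\dots,Y_k)>(1-\alpha)k$ on the event $A=\{Y_1\ge y,\dots,Y_k\ge y\}$. In particular, $E(M_1\mid A)>(1-\alpha)k$.*

*(ii) The condition $\mu(y)<\alpha k$ holds whenever*
$$
m>2a^{-1}\varepsilon^{-2}\left[-\log(\pi_{k+1}\alpha k)\right].\tag{1}
$$

**Proof.** (i) On $A$ we have $K_i'\le N$ for every $i\le k$, so $M_1\ge k-N$. Since $N$ is independent of $Y_1,\dots,Y_k$, the conditional mean of $M_1$ is at least $k-\mu(y)>(1-\alpha)k$.

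(ii) Put $z=a/\pi_{k+1}=1/(1-\varepsilon)>1$. The function $xz^x$ increases for $x\ge0$, so for $j>k$ Markov's inequality gives
$$
P(Y_j\ge y)\;\le\;\frac{E(Y_jz^{Y_j})}{yz^y}\;\overset{\{1\}}{=}\;\frac{m\pi_jz\,e^{m\pi_j(z-1)}}{yz^y}\;\overset{\{2\}}{\le}\;\frac{\pi_j}{\pi_{k+1}}\left[(1-\varepsilon)e^{\varepsilon}\right]^y.\tag{2}
$$
Step $\{1\}$ follows by differentiating the Poisson generating function $E(z^{Y_j})=e^{m\pi_j(z-1)}$. In step $\{2\}$ we substitute $mz/y=1/\pi_{k+1}$ and $m\pi_j(z-1)\le m\pi_{k+1}(z-1)=\varepsilon y$.

Now sum (2) over $j>k$. Since $\sum_j\pi_j=1$ and $\log(1-\varepsilon)\le-\varepsilon-\varepsilon^2/2$, we get
$$
\mu(y)\le\frac{e^{-ma\varepsilon^2/2}}{\pi_{k+1}}.
$$
Condition (1) says exactly that the right-hand side is less than $\alpha k$. $\Box$

Theorem 3.1 contains [4, Theorem 5.1]. That result assumes in addition that $y>1$ and $\varepsilon>1/y$, and in place of (1) it requires
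$$
m>2a^{-1}\varepsilon^{-2}\left[-\log(\varepsilon\pi_{k+1}\alpha k)\right].\tag{3}
$$
Since $\varepsilon<1$, condition (3) implies (1). In the boundary case $\varepsilon=1$ we have $\pi_{k+1}=0$, so $\mu(y)=0$ for every $m$, and the proof of (i) is unchanged.

**Illustrating example:** Take $k=10$, $\alpha=0.2$, $\pi_{11}=10^{-3}$ and $\varepsilon=1/2$, so that $a=2\times10^{-3}$. The right-hand side of (3) is $4000\log1000\approx27600$, and that of (1) is $4000\log500\approx24900$. The difference comes from the factor $1/\varepsilon$ lost in the geometric series of [4].

## 4 Convergence for a fixed number of runs

The proof of the main theorem is complete, and we close with a by-product. In [4, Theorem 4.1] the probability of misranking the basket was shown to decay geometrically for the normal approximations of the counts. Inequality (2) gives such a rate for the actual MC End Point counts, with constants free of $n$ and with no conditioning.

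**Theorem 4.1.** *Let $\pi_{k+1}=(1-\varepsilon)a$ and $0<a\le(1-\varepsilon)\pi_k$, where $0<\varepsilon<1$. Then, after $m$ runs of Algorithm 2.1,*
$$
P\left(L_i\le L_j\text{ for some }i\le k<j\right)\le\frac{e^{-ma\varepsilon^2/2}}{\pi_{k+1}}.
$$

**Proof.** Let $y=ma$ and $z=1/(1-\varepsilon)$ as before. Since $L_j$ is binomial,
$$
E(L_jz^{L_j})=m\pi_jz\,\bigl(1+\pi_j(z-1)\bigr)^{m-1}\le m\pi_jz\,e^{m\pi_j(z-1)}.
$$
So (2) holds for $L_j$ with an inequality at step $\{1\}$, and
$$
P(L_j\ge y)\le\frac{\pi_j}{\pi_{k+1}}\,e^{-y\varepsilon^2/2},\qquad j>k.\tag{4}
$$
For $i\le k$ we have $m\varepsilon\pi_i\ge\varepsilon zy=(z-1)y$. Moreover, $z-1-\log z=\sum_{r\ge2}(1-1/r)\varepsilon^r\ge\varepsilon^2/2$. Markov's inequality for $z^{-L_i}$ therefore gives
$$
P(L_i<y)\le z^y(1-\varepsilon\pi_i)^m\le e^{-y(z-1-\log z)}\le\frac{\pi_i}{\pi_{k+1}}\,e^{-y\varepsilon^2/2},\tag{5}
$$
where we also used $\pi_i\ge\pi_{k+1}$. If $L_i\le L_j$, then $L_i<y$ or $L_j\ge y$. Adding the bounds (4) and (5) over all nodes proves the claim. $\Box$

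Whenever $\pi_k>\pi_{k+1}>0$, the hypotheses of Theorem 4.1 are met by $a=\sqrt{\pi_k\pi_{k+1}}$ and $\varepsilon=1-\sqrt{\pi_{k+1}/\pi_k}$.

## References

[1] R. Andersen, F. Chung and K. Lang. Local graph partitioning using PageRank vectors. *Proceedings of FOCS*, 2006.

[2] R. Arratia and P. Baxendale. Bounded size bias coupling: a Gamma function bound, and universal Dickman-function behavior. *Probability Theory and Related Fields*, 162, 2015. arXiv:1306.0157.

[3] K. Avrachenkov, N. Litvak, D. Nemirovsky and N. Osipova. Monte Carlo methods in PageRank computation: when one iteration is sufficient. *SIAM Journal on Numerical Analysis*, 45, 2007.

[4] K. Avrachenkov, N. Litvak, D. Nemirovsky, E. Smirnova and M. Sokol. Monte Carlo methods for top-k Personalized PageRank lists and name disambiguation. INRIA Research Report 7367, 2010. arXiv:1008.3775.

[5] M. Budiu et al. Hillview: a trillion-cell spreadsheet for big data. arXiv:1907.04827, 2019.

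[6] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23, 1952.

[7] D. Fogaras, B. Rácz, K. Csalogány and T. Sarlós. Towards scaling fully personalized PageRank: algorithms, lower bounds, and experiments. *Internet Mathematics*, 2, 2005.

[8] S. Ghosh and L. Goldstein. Concentration of measures via size-biased couplings. *Probability Theory and Related Fields*, 149, 2011. arXiv:0906.3886.

[9] T. Haveliwala. Topic-sensitive PageRank. *Proceedings of WWW*, 2002.

[10] S. Wang, R. Yang, R. Wang, X. Xiao, Z. Wei, W. Lin, Y. Yang and N. Tang. Efficient algorithms for approximate single-source Personalized PageRank queries. arXiv:1908.10583, 2019.

[11] Y. Yang, M. Liao, Y. Pan, G. Wang and R.-H. Li. Observation norms govern the local computability of graph diffusion. arXiv:2612.08543, 2026.
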